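# Convexity of Block Error Rates on the Binary Symmetric Channel Obeys a Square-Root Law

Claude

*Autonomous unpublished manuscript*

*Abstract*— Loyka, Gagnon and Kostina conjectured that capacity-achieving codes on the Gaussian channel have convex error rates wherever they are reliable. We settle the corresponding question for maximum-likelihood decoding on the binary symmetric channel. Fix a crossover probability $p_0<1/2$. The block error rate of a code of length $n$ is convex on $(0,p_0]$ whenever its maximal error probability at $p_0$ is at most $e^{-K\sqrt n}$, where $K$ depends only on $p_0$. This order is exact. Convexity fails for some codes with maximal error probability at most $e^{-c\sqrt n}$ at every rate below capacity, and for some capacity-achieving codes with any prescribed decay $e^{-o(\sqrt n)}$. Linearity does not restore the conjecture. For sufficiently small $p_0$, time sharing reduces the polynomially small block error rates of certain capacity-achieving linear codes by any prescribed factor. On the Gaussian channel, some binary linear codes with non-systematic encoders achieve the BPSK capacity and have non-convex bit error rates.

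## I. INTRODUCTION

A convex error rate gives a designer two guarantees. A locally optimal allocation of resources is globally optimal, and alternating between two operating points is never better than staying at their average. Exact error rates of coded systems are seldom known in closed form, so one would like to deduce convexity from a property that every good code has.

Loyka, Gagnon and Kostina [1] proposed reliability as that property. For maximum-likelihood (ML) decoding in additive white Gaussian noise (AWGN), they proved that the symbol, pairwise and bit error rates are convex when every decision region contains the hardened noise sphere. They conjectured that this geometric condition can be dropped: a capacity-achieving code should have convex error rates at every SNR above its design point. The journal paper [2] restates the conjecture and extends the distance conditions of [1], [3] to spherically invariant noise.

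The question is just as natural with hard decisions, that is, on the binary symmetric channel (BSC). The argument of [1] carries over, but it requires the code to correct every pattern of about $np$ errors. By the Elias and Plotkin bounds, codes near capacity cannot do this. The Gaussian channel has a further tool in Ehrhard's inequality [4], which constrains how the probability of a convex region changes under dilation. On the BSC, the results of Moore and Shannon [5], [6] and of Tillich and Zémor [7] control only the first derivative of the error rate.

We determine, up to a constant in the exponent, how much reliability guarantees convexity on the BSC. A maximal error probability of $e^{-K\sqrt n}$ is sufficient (Theorem 1), and this follows quickly from [5]. The main result is that $\sqrt n$ cannot be lowered, at any crossover probability (Theorem 2). We then turn to linear codes. One construction gives non-convex block error rates on the BSC with small crossover probability (Theorem 3). It also refutes the conjecture of [1] for the bit error rate of binary linear codes on the AWGN channel (Theorem 4).

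The examples on the BSC exploit the fact that Hamming distances are integers. Lattice effects in the prefactor of the random-coding error probability are known [8], and we compute ours by the Mellin method of [9]. The new step is to make the phase of this oscillation move quickly with the channel, so that it dominates the second derivative.

## II. SYSTEM MODEL

A code consists of $M\ge2$ equiprobable words $\mathbf s_i\in\{0,1\}^n$, with minimum distance $d$. The channel output is

$$\mathbf r=\mathbf s_i+\boldsymbol\xi \pmod 2, \tag{1}$$

where $\boldsymbol\xi$ has independent Bernoulli($p$) entries, $p<1/2$ and $q=1-p$. We write $|\cdot|$ for the Hamming weight, $C(p)$ for the capacity and $Q$ for the Gaussian tail function.

The ML decoder chooses a nearest codeword. It breaks ties by a fixed order or uniformly at random. Let $P_{ei}(p)$ be its error probability when $\mathbf s_i$ is sent. The block error rate

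$$P_e(p)=\frac1M\sum_iP_{ei}(p) \tag{2}$$

is the symbol error rate of [1], and it does not depend on the rule for ties. If $M=2^k$ and the codewords carry $k$-bit labels, the bit error rate (BER) is the expected fraction of label bits in error.

Reliability is measured by the maximal error probability, with ties counted as errors:

$$\varepsilon(p)=\max_i\Pr\{|\mathbf r-\mathbf s_j|\le|\mathbf r-\mathbf s_i|\text{ for some }j\ne i\mid \mathbf s_i\text{ sent}\}. \tag{3}$$

A sequence of codes is *capacity-achieving at $p_0$* if its rates tend to $C(p_0)$ and $\varepsilon(p_0)\to0$. Our counterexamples are therefore not caused by a few unreliable codewords. The analogue of the conjecture in [1] is that such codes have convex error rates on $(0,p_0]$.

The letter $c$ denotes positive constants that may change from line to line. They may depend on the channel, but not on the block length.

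## III. CONVEXITY OF ERROR RATES OF RELIABLE CODES

**Theorem 1:** Let $0<p_0<1/2$, $q_0=1-p_0$ and $L=\ln\varepsilon(p_0)/\ln p_0$. For any code:

a) $P_e$ is convex on $(0,p_0]$ if

$$q_0L\ge1+\sqrt{np_0q_0}; \tag{4}$$

b) $P_e$ is convex on $(0,p_0]$ if $d\ge5$ and

$$\varepsilon(p_0)\le Q\big(4\sqrt{n/d}\big); \tag{5}$$

c) if $M=2^k$, the BER is convex on $(0,p_0]$ for every bit mapping if

$$q_0L\ge1+\sqrt{n/2}\,\big(1+\sqrt{\ln(k+1)}\big). \tag{6}$$

**Proof:** See Appendix.

Condition (4) holds when $\varepsilon(p_0)\le e^{-K\sqrt n}$ for a suitable $K=K(p_0)$. By (5), every capacity-achieving sequence whose minimum distance grows linearly has a convex block error rate for large $n$.

With hard decisions at per-symbol SNR $\gamma$, the crossover probability $Q(\sqrt\gamma)$ is convex in $\gamma$. Since $P_e$ increases with $p$, parts (a) and (b) also give convexity in the SNR.

## IV. HOW RELIABLE IS RELIABLE ENOUGH?

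The length $n$ enters (4) only through the variance of the noise weight, so one might expect a better argument to remove it. This is impossible.

**Theorem 2:** Let $0<p_0<1/2$.

a) For every $R<C(p_0)$ there is $c>0$ with the following property. For all large $n$, some code of length $n$ and rate at least $R$ has

$$\varepsilon(p_0)\le e^{-c\sqrt n}, \tag{7}$$

and its block error rate is not convex on $(0,p_0]$.

b) For every sequence $a_n=o(\sqrt n)$, there is a sequence of codes, capacity-achieving at $p_0$, such that for all large $n$ we have $\varepsilon(p_0)\le e^{-a_n}$ and $P_e$ is not convex on $(0,p_0]$.

**Proof:** See Appendix.

Every code has $\varepsilon(p_0)\ge p_0^{d}$, so the codes in (a) satisfy $d\ln(1/\varepsilon)\ge cn$. Condition (5) asks that this product exceed a larger multiple of $n$. Thus neither (4) nor (5) can be improved in general by more than a constant factor in the exponent.

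The construction uses sparse codewords, of weight $w$ and length $w^2$. The best wrong codeword has an integer overlap with the received word, and this overlap fluctuates only by $O(1)$. It rises by one whenever $p$ increases by an amount of order $1/w$. The error rate therefore carries a small periodic ripple. Near the capacity of this family, the curvature of the ripple exceeds that of the underlying trend.

## V. BLOCK ERROR RATES OF LINEAR CODES

The codes of Theorem 2 are not linear, so linearity might still rescue the conjecture. We test this with the following ensemble. Let $\mathbf H$ be a uniformly random binary matrix with $s$ rows and $m+N$ columns. The code consists of the pairs

$$(\mathbf v,\mathbf x)\in\{0,1\}^m\times\{0,1\}^N,\qquad \mathbf H\binom{\mathbf v}{\mathbf x}=\mathbf 0, \tag{8}$$

where each bit of $\mathbf v$ is sent once and each bit of $\mathbf x$ is repeated many times.

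We choose $N$ so large that a few of the repeated bits remain ambiguous. Their number is extremely sensitive to the channel. A tiny change in the channel then acts like a change in the number of parity checks available to $\mathbf v$.

**Theorem 3:** For every $G>1$ there is $p^*>0$ with the following property. For each $p_0<p^*$ there is a sequence of binary linear codes, capacity-achieving at $p_0$, with $\varepsilon(p_0)\le n^{-c}$ for some $c>0$. Each of these codes satisfies

$$P_e\big((1-t)p_1+tp_0\big)\ge G\,\big[(1-t)P_e(p_1)+tP_e(p_0)\big] \tag{9}$$

for some $p_1<p_0$ and $t\in(0,1)$.

**Proof:** See Appendix.

Sending a fraction $t$ of the codewords at $p_0$ and the rest at $p_1$ is thus at least $G$ times better than operating at the average.

## VI. BIT ERROR RATES OF LINEAR CODES IN AWGN

We now return to the channel of [1], with BPSK inputs $\pm1$ and noise variance $1/\gamma$. The BER is that of the message bits under ML decoding of the codeword.

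**Theorem 4:** For every $\gamma_0>0$ there is a sequence of binary linear codes with linear, non-systematic encoders such that:

- the rates tend to the BPSK capacity at $\gamma_0$;
- the block error rates tend to zero uniformly on $[\gamma_0,\infty)$;
- the BER of each code is not convex on $[\gamma_0,\infty)$.

**Proof:** See Appendix.

The results on linear codes are less complete than Theorems 1 and 2. Theorem 3 needs a small crossover probability, and Theorem 4 does not cover systematic encoders. Both constructions use exponentially many repeated bits, so neither comes near the reliability in (7). This suggests the following statement, which we have not proved.

**Conjecture:** For every $p_0<1/2$ there is $K$ such that every binary linear code with $\varepsilon(p_0)\le n^{-K}$ has a convex block error rate on $(0,p_0]$.

## VIII. APPENDIX

We repeatedly use the fact that a log-concave sequence lies below the geometric sequence through any two consecutive positive terms. Binomial and hypergeometric probabilities are log-concave, and so are partial sums of binomial coefficients.

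**Proof of Theorem 1:** Uniform tie-breaking is an average over fixed orders, so we fix an order and a transmitted word. Let $A$ be the set of noise patterns that cause an error, and let $P=\Pr_p(A)$. An extra flip increases the distance to the transmitted word by one and every other distance by at most one. Hence $A$ is an increasing set.

Put $u=|\boldsymbol\xi|-np$. For any function $f$ of the noise, differentiation gives

$$pq\,(\mathbb Ef)'=\mathbb E[fu],\qquad (pq)^2(\mathbb Ef)''=\mathbb E[f\,\mathcal K(u)],\qquad \mathcal K(u)=u^2-(q-p)u-npq. \tag{10}$$

Let $\Delta=\mathbb E[u\mid A]=pqP'/P\ge0$. By Jensen's inequality, $P''\ge0$ whenever

$$\Delta^2-\Delta\ge npq. \tag{11}$$

(a) For an increasing set, $\ln P/\ln p$ is non-increasing in $p$ [5], [6]. It is therefore at least $L$ on $(0,p_0]$. Differentiating it gives $\Delta\ge q\ln P/\ln p\ge q_0L$. By (4), $\Delta\ge1+\sqrt{npq}$, which implies (11).

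(b) The inequality of [7] states the following. Suppose that every point outside an increasing set $A$ has either no neighbor in $A$ or at least $D$ of them. If $P=Q(h)$ and $\phi$ is the standard normal density, then

$$P'\ge\frac{\sqrt D\,\phi(h)}{q\sqrt{2\ln(1/q)}}.$$

Here we may take $D=d/2$. Indeed, suppose one extra flip makes a competitor win. Then so does a flip of any unflipped position where the two codewords differ, and at least half of those positions are unflipped.

Using $\phi(h)\ge hQ(h)$, $\ln(1/q)\le p/q$ and (5), we get

$$\Delta\ge\tfrac h2\sqrt{pqd}\ge2\sqrt{npq}.$$

This implies (11) if $\Delta\ge4/3$. If $\Delta<4/3$, it implies $np<8/9$. But an error needs at least three flips, so $\Delta>3-8/9$, a contradiction.

(c) For $\theta>0$ put $p'=pe^{-\theta}/(q+pe^{-\theta})$. Jensen's inequality gives $\ln(p/p')\ge q\theta$. By the monotonicity used in (a), $\Pr_{p'}(A)\le Pe^{-q_0L\theta}$. Hoeffding's lemma [10] then gives

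$$\mathbb E[e^{-\theta u}\mid A]=\frac{\Pr_{p'}(A)}{P}\,\mathbb Ee^{-\theta u}\le e^{-q_0L\theta+n\theta^2/8}.$$

Hence $\Pr\{u\le q_0L-y\mid A\}\le e^{-2y^2/n}$ for $y>0$. Take $y=\sqrt{(n/2)\ln(k+1)}$. By (6), with conditional probability at least $k/(k+1)$ we have $u\ge1+\sqrt{n/2}$, and then $\mathcal K(u)\ge n/4$. In all cases $\mathcal K(u)\ge-n/4$.

The fraction $f$ of wrong bits vanishes outside $A$ and lies in $[1/k,1]$ on $A$. So $\mathbb E[f\mathcal K(u)]\ge0$, and (10) completes the proof. Q.E.D.

**Proof of Theorem 2:** Write $p,q$ for $p_0,q_0$. Fix $\alpha\in(1/2,q)$, to be chosen close to $q$, and set

$$\rho=\frac{(1-\alpha)q}{\alpha p},\qquad\eta=\frac{\alpha q}{(1-\alpha)p},\qquad\kappa=\frac{q-\alpha}{pq},\qquad\kappa'=\frac{\alpha-p}{pq}.$$

Then $1<\rho<\eta$. For a large integer $w$, let

$$a=\lfloor\alpha w\rfloor,\qquad b=\Pr\{\mathrm{Bin}(w,p)=a\},\qquad \pi_w=\Pr\{\mathrm{Bin}(w,q)=a\}.$$

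Draw $M=\lceil1/b\rceil$ codewords independently and uniformly from the words of length $w^2$ and weight $w$. The ML decoder maximizes the overlap with $\mathbf r$, that is, the number of common ones.

*Step 1: the limiting error curve.* Fix $x\le0$ and use the crossover probability $p+x/w$. The overlap $A$ of the transmitted word with $\mathbf r$ is $\mathrm{Bin}(w,q-x/w)$. For fixed $j$, as $w\to\infty$,

$$\Pr\{A=a+j\}/\pi_w\to\rho^je^{\kappa x}. \tag{12}$$

Write $|\mathbf r|=pw^2+\zeta w$. The number of flipped zeros is $\mathrm{Bin}(w^2-w,\,p+x/w)$ and is independent of $A$. Given $A=a+j$, the variable $\zeta$ therefore converges in law to $\alpha-p+x+\sigma Z$, where $\sigma=\sqrt{pq}$ and $Z$ is standard normal.

Given $\mathbf r$, the overlaps of the other codewords are independent copies of a hypergeometric variable $U$:

$$\Pr\{U=i\mid\mathbf r\}=\binom wi\frac{(|\mathbf r|)_i\,(w^2-|\mathbf r|)_{w-i}}{(w^2)_w}.$$

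Here $(T)_i$ is the falling factorial, which equals $T^i\exp(-i^2/2T+o(1))$ when $i=O(w)$ and $T$ has order $w^2$. Uniformly for bounded $\zeta$, it follows that

$$M\Pr\{U=a+j\mid\mathbf r\}=(1+o(1))\,\eta^{-j}\exp\Big(\kappa'\zeta+\frac12-\frac{\alpha^2}{2p}-\frac{(1-\alpha)^2}{2q}\Big).$$

Log-concavity allows us to sum this over the upper tail. Given $A=a+j$, the quantity $M\Pr\{U\ge a+j\mid\mathbf r\}$ thus converges in law to

$$\mu_j=\lambda\eta^{-j}e^{\kappa'(x+\sigma Z)}.$$

The constant $\lambda>0$ does not depend on $j$ or $x$, and it has a finite positive limit as $\alpha\uparrow q$.

With uniform tie-breaking, the conditional probability of correct decoding is

$$\int_0^1\big(1-\Pr\{U>a+j\mid\mathbf r\}-y\Pr\{U=a+j\mid\mathbf r\}\big)^{M-1}dy.$$

So the error probability given $A=a+j$ tends to $\mathbb Eg(\mu_j)$, where

$$g(\mu)=\frac1{1-1/\eta}\int_{1/\eta}^1(1-e^{-\mu y})\,dy. \tag{13}$$

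To sum over $j$ we need uniform bounds. By log-concavity, the left side of (12) is $O(\rho_w^{\,j})$ for all $j$, with $\rho_w\to\rho$. Likewise $\Pr\{\mathrm{Bin}(w,p)\ge a+l\}=O(b\eta_w^{-l})$ for all integers $l$, with $\eta_w\to\eta$.

The overlap of a competitor with $\mathbf r$ is at most $I+B$. Here $I$ is its overlap with the transmitted word, and $B$ counts the flips among its remaining ones. Given $I$ and $A$, the variable $B$ is stochastically at most $\mathrm{Bin}(w,p)$. The variable $I$ is independent of $A$, and comparison with sampling with replacement [10] gives $\mathbb E\eta_w^I\le(1+(\eta_w-1)/w)^w=O(1)$.

By the union bound, the error probability given $A=a+j$ is $O(\min\{1,\eta_w^{-j}\})$. Since $1<\rho<\eta$, dominated convergence applies. The ensemble average of $P_e(p+x/w)/\pi_w$ tends to

$$F(x)=e^{\kappa x}\sum_{j\in\mathbb Z}\rho^j\,\mathbb Eg\big(\lambda\eta^{-j}e^{\kappa'(x+\sigma Z)}\big). \tag{14}$$

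*Step 2: $F$ is not convex.* For $0<\operatorname{Re}z<1$, (13) gives

$$\hat g(z)=\int_0^\infty g(\mu)\mu^{-z-1}d\mu=\frac{\Gamma(1-z)\,(1-\eta^{-1-z})}{z(1+z)(1-1/\eta)}. \tag{15}$$

Put $\omega=\ln\rho/\ln\eta\in(0,1)$ and $z_l=\omega+2\pi \mathrm i\,l/\ln\eta$. Poisson summation, applied to the function $v\mapsto e^{-\omega v}g(e^v)$, gives

$$\sum_j\rho^jg(e^v\eta^{-j})=\frac1{\ln\eta}\sum_{l\in\mathbb Z}\hat g(z_l)e^{z_lv}.$$

The coefficients decay exponentially in $|l|$. Substituting into (14), we obtain

$$F(x)=\sum_lc_l\,e^{(\kappa+\kappa'z_l)x},\qquad c_l=\frac{\hat g(z_l)}{\ln\eta}\,\lambda^{z_l}e^{(\kappa'\sigma z_l)^2/2}. \tag{16}$$

Hence $e^{-(\kappa+\kappa'\omega)x}F''(x)$ is periodic, with Fourier coefficients $c_l(\kappa+\kappa'z_l)^2$. If it were non-negative, we would have

$$|c_1|\,|\kappa+\kappa'z_1|^2\le c_0(\kappa+\kappa'\omega)^2. \tag{17}$$

Let $\alpha\uparrow q$. Both $\kappa$ and $\omega$ have order $q-\alpha$, and $c_0=O(1/\omega)$ by (15). So the right side of (17) tends to zero. The left side has a positive limit, because $\eta\to q^2/p^2$, $\kappa'\to(q-p)/(pq)$ and $\Gamma$ has no zeros.

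Fix $\alpha$ for which (17) fails. By periodicity, $F''$ is negative on some interval of the negative axis. So there are equally spaced points $x_1<x_2<x_3<0$ with $2F(x_2)>F(x_1)+F(x_3)$.

*Step 3: a single reliable code.* Let

$$\mathcal D=2P_e(p+x_2/w)-P_e(p+x_1/w)-P_e(p+x_3/w).$$

Its ensemble average is at least $c\pi_w\ge e^{-O(w)}$, and $|\mathcal D|\le2$.

Put $\nu=(q-\alpha)/3$. Two given codewords overlap in at least $\nu w$ positions with probability at most $2^ww^{-\nu w}$. Since $M=e^{O(w)}$, the probability that any pair does so is $o(\pi_w)$. Hence some code has all overlaps below $\nu w$ and satisfies $\mathcal D\ge e^{-O(w)}$.

Use this code at crossover probability $p$. An error or a tie requires either $A\le(\alpha+2\nu)w$, or $B>(\alpha+\nu)w$ for some competitor. The first event has probability at most $e^{-cw}$, since $\alpha+2\nu<q$. With $D(\cdot\|\cdot)$ the binary divergence, the second has probability at most

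$$Me^{-wD(\alpha+\nu\|p)}\le e^{-cw},$$

since $M=e^{wD(\alpha\|p)+o(w)}$ and $\alpha>p$. Thus $\varepsilon(p)\le e^{-cw}$ for large $w$.

*Step 4: the rate.* By the random-coding bound [11], there are linear codes of length $n'$ and rate at least $C(p)-(n')^{-1/5}$ with $\varepsilon(p)\le\exp(-c(n')^{3/5})$. Take the Cartesian product of such a code, of length $n'=n-w^2$, with the code of Step 3.

The two factors are decoded separately. The second factor changes $P_e$ on $(0,p]$ by at most its own error probability. For $w=O(\sqrt n)$ and $n'\ge cn$, this is negligible compared with $\mathcal D$.

For (a), let $w$ be a small multiple of $\sqrt n$, rounded to an integer. For (b), choose $w\to\infty$ with $w=o(\sqrt n)$ and $a_n=o(w)$. Q.E.D.

**Proof of Theorem 3:** Put $\delta=1/(80G)$, $\eta=\delta q_0/p_0$ and $\Lambda=\log_2\eta$. We first take $p_0$ small, so that $\eta$ is large, and then let an integer $r$ tend to infinity. The symbol $o(1)$ refers to this order of limits, with $\delta$ fixed.

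*Parameters.* In (8), repeat each bit of $\mathbf x$ exactly $2r$ times. Let

$$m=\lfloor(1+\eta)r\rfloor,\qquad V(j)=\sum_{i\le j}\binom mi,\qquad s=\lceil\log_2V(r)+\Lambda/2\rceil.$$

Then $\eta_r=V(r+1)/V(r)$ tends to $\eta$, and $V(r)\le2\binom mr$ for large $r$.

Send the zero word. Let $W_j$ be $2r$ minus twice the number of flips in the $j$-th repetition block. The block is *tied* if $W_j=0$, which has probability $\tau(p)=\binom{2r}r(pq)^r$. For every integer $i$,

$$\Pr\{W_j=2i\}\le\tau(p)(q/p)^i. \tag{18}$$

Set $N=\lfloor\Lambda/\tau(p_0)\rfloor$. Define $p_1<p_2<p_0$ by

$$N\tau(p_1)=(\tfrac12-\delta)\Lambda,\qquad N\tau(p_2)=(\tfrac12+\delta)\Lambda.$$

Both points tend to $p_0$ as $r\to\infty$. We have $p_2=(1-t)p_1+tp_0$, where

$$t\to\frac{\ln[(1+2\delta)/(1-2\delta)]}{\ln[2/(1-2\delta)]}\in(0,8\delta).$$

Let $b_p(j)$ be the probability of $j$ flips in $\mathbf v$, and put $b=b_{p_0}(r)$. For $p\in\{p_0,p_1,p_2\}$, we have $b_p(r)\le b$, because $r>mp_0$. Also $b_p(r-1)/b_p(r)\to1/\delta$. Finally, $b_{p_2}(r)/b\ge\tau(p_2)/\tau(p_0)\ge1/2+\delta$, because $m\ge2r$.

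*A lower bound for every $\mathbf H$.* Condition on there being $r$ flips in $\mathbf v$, on the noise in the untied blocks, and on the noise in each tied block up to complementation. If $J$ blocks are tied, the noise is uniform over $\binom mr2^J$ patterns.

These patterns lie in at most $2^s$ cosets of the code. We may compute $P_e$ with a decoder that corrects one pattern in each coset. Its conditional success probability is then at most

$$2^s\Big/\Big[\binom mr2^J\Big]\le4\eta^{1/2}2^{-J}.$$

At $p_2$, Chebyshev's inequality gives $J\ge(1+\delta)\Lambda/2$ with probability $1-o(1)$. Therefore

$$P_e(p_2)\ge b/4. \tag{19}$$

*Upper bounds on average over $\mathbf H$.* Suppose there are $r-l$ flips in $\mathbf v$. By log-concavity of $V$, the number of pairs $(\mathbf v,\mathbf x)$ that are at least as close to $\mathbf r$ as the zero word is

$$\sum_{\mathbf x}V\Big(r-l-\sum_jx_jW_j\Big)\le V(r)\,\eta_r^{-l}\,\Pi,\qquad \Pi=\prod_j(1+\eta_r^{-W_j}).$$

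Each nonzero pair is a codeword with probability $2^{-s}$. Hence

$$\mathbb E\,\varepsilon(p)\le\sum_lb_p(r-l)\,\min\{1,\ \eta^{-\delta/2}\eta_r^{-\delta l}\,\mathbb E\Pi^\delta\}, \tag{20}$$

where we used $\min\{1,y\}\le y^\delta$. By (18) and the inequality $(1+y)^\delta-1\le\min\{y,y^\delta\}$,

$$\ln\mathbb E\Pi^\delta\le N\tau(p)\Big[2^\delta-1+\sum_{i\ge1}\Big(\frac q{p\eta_r^2}\Big)^i+\sum_{i\ge1}\Big(\frac{p\eta_r^{2\delta}}q\Big)^i\Big].$$

Since $q/p\to\eta/\delta$, both series are $O(\eta^{-1/2})$. Also $2^\delta-1\le\delta(1+\delta)\ln2$. So if $N\tau(p)\le\ell\Lambda$ with $\ell\le1$, then

$$\mathbb E\Pi^\delta\le2\eta^{\ell\delta(1+\delta)}.$$

In (20), log-concavity bounds $b_p(r-l)$ by $b\,(1/\delta+o(1))^l$ for all $l$.

- At $p_1$, take $\ell=\frac12-\delta$, so that $\ell(1+\delta)\le\frac12-\frac\delta2$. The terms with $l\ge0$ total $o(1)\,b$. Those with $l\le-1$ total at most $(\delta/(1-\delta)+o(1))\,b$.
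- At $p_0$, take $\ell=1$. The terms with $l\ge1$ total $o(1)\,b$. Those with $l\le0$ total at most $(1/(1-\delta)+o(1))\,b$.

Thus $\mathbb E\varepsilon(p_1)\le2\delta b$ and $\mathbb E\varepsilon(p_0)\le2b$. Some $\mathbf H$ therefore satisfies

$$(1-t)\varepsilon(p_1)+t\varepsilon(p_0)\le18\delta b. \tag{21}$$

*Conclusion.* This code has length $n_1=e^{\Theta(r)}$, and $b=e^{-\Theta(r)}$. By (21), $\varepsilon(p_0)=O(b)$. Take its product with the linear code of Step 4 above, to a total length $n=n_1^2$.

The product is linear and capacity-achieving, and it has $\varepsilon(p_0)\le n^{-c}$. It satisfies (19), and it satisfies (21) with $20\delta b=b/(4G)$ on the right. This gives (9). Q.E.D.

**Proof of Theorem 4:** Fix $h>0$ and let $m\to\infty$. In (8), repeat each bit of $\mathbf x$ exactly $m$ times, and send the zero word.

The log-likelihood ratios of the bits of $\mathbf v$ are $Y_i\sim\mathcal N(2\gamma,4\gamma)$. Those of the repetition blocks are $W_j\sim\mathcal N(2\gamma m,4\gamma m)$. The decoder minimizes $\sum_i v_iY_i+\sum_j x_jW_j$ over the code. Let $P_x$ be the probability that it decodes $\mathbf x$ incorrectly.

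*Parameters.* Put $N=\lceil m^{1/4}/Q(\sqrt{m\gamma_0})\rceil$ and $\lambda(\gamma)=NQ(\sqrt{m\gamma})$. Let

$$\gamma_1=\gamma_0+\frac{\ln m}{4m},\qquad\gamma_2=\gamma_0+\frac{9\ln m}{2m},\qquad\text{so that}\quad\gamma_1=\tfrac{17}{18}\gamma_0+\tfrac1{18}\gamma_2.$$

At $\gamma_0,\gamma_1,\gamma_2$, the value of $\lambda$ is asymptotic to $m^{1/4}$, $m^{1/8}$, $m^{-2}$, respectively. For large $m$, the density $f$ of $W_j$ satisfies

$$Nf(y)\le\lambda e^{y/2}. \tag{22}$$

Let $\psi(\theta)=\sum_i\ln(1+e^{-\theta Y_i})$. Let $\bar H$ and $\bar V$ be the mean and variance of $\ln(1+e^{-Y_1})$ at $\gamma_0$, and set

$$s=\big\lceil(m\bar H+h\sqrt{m\bar V})/\ln2\big\rceil.$$

By the central limit theorem, at each of the three SNRs,

$$\Pr\{\psi(1)\ge s\ln2+o(\sqrt m)\}\to Q(h). \tag{23}$$

*(i) The ensemble average of $P_e(\gamma_0)$ is at most $Q(h)+o(1)$.* The number of pairs with non-positive metric is at most $\exp\big(\psi(1)+\sum_j\ln(1+e^{-W_j})\big)$. By (22), the second term in the exponent has mean $O(m^{1/4})$. The union bound and (23) give the claim.

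*(ii) With probability tending to one over $\mathbf H$, $P_x(\gamma_1)\ge Q(h)-o(1)$.* Condition on all the magnitudes $|Y_i|$ and $|W_j|$. The hard-decision errors $\mathbf e_v$ and $\mathbf e_x$ are then independent. The decoder estimates them from the magnitudes and the syndrome $\mathbf H_v\mathbf e_v+\mathbf H_x\mathbf e_x$, where $\mathbf H=(\mathbf H_v\ \mathbf H_x)$.

The conditional probability of the realized $\mathbf e_v$ is $e^{-\psi(1)}$. Restrict the law of $\mathbf e_v$ to patterns of probability at most $2^{-s}e^{-m^{1/4}}$, and call the resulting measure $\mu$. By (23), its expected mass tends to $Q(h)$.

Two distinct patterns have the same image under $\mathbf H_v$ with probability $2^{-s}$. The collision bound of the leftover hash lemma [12] therefore applies. The expected $\ell_1$ distance between the image of $\mu$ and the uniform measure of equal mass is at most

$$\Big(2^s\sum_{\mathbf e}\mu(\mathbf e)^2\Big)^{1/2}\le e^{-m^{1/4}/2}.$$

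A uniform syndrome carries no information about $\mathbf e_x$. The best guess is then $\mathbf e_x=\mathbf 0$, which is right with average probability at most $e^{-\lambda}\to0$. The claim follows.

*(iii) The ensemble average of $P_x(\gamma_2)$ tends to zero.* Let $y_\theta=-\psi'(\theta)$ and $S(\theta)=\psi(\theta)+\theta y_\theta$. These are the mean of $\sum_i v_iY_i$ and the entropy under the product law on $\mathbf v$ proportional to $e^{-\theta\sum_i v_iY_i}$.

By the law of large numbers, $S(\theta)/m$ converges to a strictly decreasing function of $\theta>0$ that equals $\bar H$ at $\theta=1$. With high probability we may therefore choose $\theta\in(3/4,2)$ with $S(\theta)=s\ln2+\ln m$.

With high probability, under this product law $\sum_i v_iY_i$ has variance of order $m$, and the third absolute moments of its terms sum to $O(m)$. We use the tilting argument of [13]. By the Berry–Esseen theorem, the interval $[y_\theta-K,y_\theta]$ has probability at least $c/\sqrt m$ if the constant $K$ is large enough. So the number of words $\mathbf v$ with metric at most $y_\theta$ is at least

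$$c\,e^{S(\theta)}/\sqrt m=c\sqrt m\,2^s.$$

Distinct nonzero words belong to the code pairwise independently. By Chebyshev's inequality, with high probability some codeword $(\mathbf v,\mathbf 0)$ has metric at most $y_\theta$.

By (22), $\sum_j\min\{1,e^{-3W_j/4}\}$ has mean $O(m^{-2})$. With high probability it is at most $m^{-3/2}$, which forces every $W_j$ to be positive. The Chernoff bound then shows that the expected number of codewords with $\mathbf x\ne\mathbf 0$ and metric at most $y_\theta$ is at most

$$2^{-s}e^{S(\theta)}\Big[\prod_j(1+e^{-\theta W_j})-1\Big]=O(m^{-1/2}).$$

This proves (iii).

*Conclusion.* We have $P_x(\gamma_1)\le P_e(\gamma_1)\le P_e(\gamma_0)$. By (i)–(iii), we can choose $\mathbf H$ so that

$$P_e(\gamma_0)\to Q(h),\qquad P_x(\gamma_1)\to Q(h),\qquad P_x(\gamma_2)\to0.$$

Take the product with a much longer linear code that has $k'$ message bits, rate tending to the BPSK capacity at $\gamma_0$, and vanishing block error rate [11]. Choose a binary $k'\times N$ matrix $\mathbf A$ such that $|\mathbf{Ax}|/k'=1/2+o(1)$ for all $\mathbf x\ne\mathbf 0$. A random matrix has this property when $k'/N\to\infty$.

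Encode a message $(\mathbf u,\mathbf z)$ as follows. Map $\mathbf u$ linearly to a codeword $(\mathbf v,\mathbf x)$ of the first code, and feed $\mathbf z+\mathbf{Ax}$ to the long code. This encoder is linear and invertible. When the long code is decoded correctly, an error in $\mathbf x$ corrupts a fraction $1/2+o(1)$ of $\mathbf z$, and otherwise $\mathbf z$ is correct. Hence $\mathrm{BER}=P_x/2+o(1)$, and

$$\mathrm{BER}(\gamma_1)-\tfrac{17}{18}\mathrm{BER}(\gamma_0)-\tfrac1{18}\mathrm{BER}(\gamma_2)\ge\frac{Q(h)}{36}-o(1).$$

For large $m$, the BER is therefore not convex, and the block error rate is at most $2Q(h)$ on $[\gamma_0,\infty)$. Let $h\to\infty$, choosing $m$ large enough for each $h$. Q.E.D.
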